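# Preserving Joint Distributions With Differentially Private Tables of Unbounded Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohli and Laskowski recently asked for one differentially private table that is accurate both for individual counts and for the distribution of counts. They treat a single bounded column, and leave unbounded counts and joint distributions open. For a table with $N$ categories, $d$ columns and counts below $n$, the best general-purpose mechanisms answer $k$ questions about the joint distribution with error of order $\sqrt{d\log n\,\log k/(\epsilon N)}$.

We show that the factor $d\log n$ can be replaced by $\log(2d)$. One $\epsilon$-differentially private table, with no bound on its counts, answers all bounded questions at once. Its error on a question described by $\ell$ bits is $O(\sqrt{\ell\log(2d)/(\epsilon N)})$, and its average error per count is $O(1/\epsilon)$. The rate is optimal for large families of questions, and no polynomial-time mechanism has this guarantee if one-way functions exist. Our main tool is a distribution privatizer whose error depends on the number of ways an individual can change a row, rather than on the number of possible rows. It applies to every neighbor graph of bounded degree, including those of per-attribute differential privacy.

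**Keywords:** Differential Privacy, Distribution Preservation, Joint Counts, Synthetic Data, Query Release

## 1 Introduction

Official statistics usually report many counts for each category, such as the residents of each county by age, race and vital status. We consider a table $x$ with $N$ categories and $d$ columns. Each row $x_i$ lies in $\mathbb N^d$, where $\mathbb N=\{0,1,2,\dots\}$. Every individual contributes to one cell, so two tables are *neighbors* if $\|x-x'\|_1=1$.

Kohli and Laskowski [20] separate two uses of such a table. A *category-based question* asks about a named row. A *count distribution question* depends only on the distribution of counts $\zeta=\frac1N\sum_i\delta_{x_i}$. With several columns, questions of the second kind include the following.

- What fraction of counties have a mortality rate above 1% in at least three age groups?
- What fraction of census tracts have no majority racial group?
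- For what fraction of schools does a proposed funding formula reach its cap?

Independent noise biases these answers by an amount that does not shrink with $N$. Kohli and Laskowski therefore propose a single privatized table that serves both kinds of question, and they construct one for a single column with counts below a public bound $n$. They close by asking whether the bound can be dropped and whether joint distributions can be preserved.

This study answers both questions for any number of columns.

### 1.1 Distribution-Preserving Tables

A *question* is a function $f:\mathbb N^d\to[0,1]$, and its answer is $\zeta(f)=\frac1N\sum_i f(x_i)$. We assume no smoothness, and $f$ may involve every column.

No private table can answer all such questions accurately, because some of them simply test whether the true rows are present. We therefore fix a countable family $\mathcal F$ of questions with positive weights satisfying $\sum_f w(f)\le1$, and allow more error on questions of small weight. Two choices are of particular interest.

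- A list of $k$ questions receives weights $1/k$.
- The questions expressible in a prefix-free programming language receive weights $2^{-\ell(f)}$, where $\ell(f)$ is the length of the shortest description of $f$. Kraft's inequality bounds their sum by 1. With this choice, the data holder needs no knowledge of what users will ask.

A useful benchmark is a random sample of $m$ unperturbed rows. By Hoeffding's inequality and a union bound, it answers every $f$ to within $O(\sqrt{\log(2/w(f))/m})$. Such a sample has no privacy. We obtain the same guarantee privately, with $m$ of order $\epsilon N/\log(2d)$.

### 1.2 A Framework for Joint Counts

As in [20], we divide the privacy budget into two parts, $\epsilon_1$ and $\epsilon_2$.

1. Geometric noise is added to each cell, using budget $\epsilon_2$, to form $\tilde x$.
2. A distribution privatizer produces a target distribution $z$, using budget $\epsilon_1$.
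3. We publish a table $y$ of non-negative integers that is close to $\tilde x$ and whose distribution of counts $\hat z$ is close to $z$.

Step 3 takes the place of the row-by-row fixed-point mechanism of [20]. We judge the result by the three criteria of that paper: accuracy of distribution, accuracy of counts, and runtime.

### 1.3 Summary of Contributions

**Distribution Privatizer.** Suppose that one individual can change a row in at most $\Delta$ ways. We give an $\epsilon$-differentially private mechanism that answers any $k$ questions with expected maximum error at most
$$\sqrt{\frac{54\ln(2\Delta)\ln(8k)}{\epsilon N}}$$
(Theorem 2 and Corollary 1). The set of possible rows may be infinite. For count tables, $\Delta=2d$.

**A Unified Table.** Our main result (Theorem 3) gives a private table whose expected error per count is at most three times that of the geometric noise in Step 1. With probability $1-\gamma$, it also satisfies
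$$|\hat z(f)-\zeta(f)|\le15\sqrt{\frac{\ln(4d)\,\ln\frac{12}{\gamma w(f)}}{\epsilon_1N}}\qquad\text{for all }f\in\mathcal F .$$
We extend this to analyses of several sampled rows (Corollary 2) and to families of finite VC dimension (Theorem 4). None of these bounds depends on the size of the counts.

**Limits on Accuracy and Runtime.** For large families of questions, the rate is optimal in $N$, $d$, $k$ and $\epsilon$ together (Theorem 5). Our mechanism is not computationally efficient. If one-way functions exist, no efficient mechanism can be accurate on all questions with short descriptions (Theorem 6).

**Organization of Paper:** Section 2 covers related work. Section 3 develops the distribution privatizer, and Section 4 uses it to construct the table. Section 5 gives the two impossibility results, and Section 6 lists open questions. Proofs appear in the Appendix.

## 2 Related Works

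For a single count, the geometric mechanism is optimal for a broad class of losses [11]. For a single column, the distribution of counts is also known as an anonymized histogram, and its private release has been studied by Suresh [24] and Manurangsi [21], among others. Kohli and Laskowski [20] introduced the goal of combining both kinds of accuracy in one table. Hillebrand et al. [19] obtain unbiased estimates of nonlinear statistics by post-processing geometric noise. These estimates do not form a table, and their variance can grow exponentially with the number of columns a question involves.

The strongest general results come from statistical query release [3, 14]. For a universe of $T$ possible rows, Nikolov and Ullman [23] conjectured the rate $\sqrt{\log T\log k/(\epsilon N)}$ under pure differential privacy. Fitzsimons [9] proved it, and Zou [28] attained it in time polynomial in $N$, $T$ and $k$. These mechanisms hide an entire row, and for that requirement their rate is optimal [13]. On count tables they require bounded counts, and $\log T=d\log n$. Corollary 1 replaces $T$ by the degree of the neighbor graph, and it recovers their rate when that graph is complete.

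Neighbor graphs appear in metric privacy [4] and Blowfish privacy [17]. The work closest to ours in aim is that of Ghazi et al. [10] on per-attribute privacy. They obtain a logarithmic dependence on the dimension for histograms. They also obtain gains for marginals in an averaged error measure, and leave a standard maximum-error bound open. Their bounds for arbitrary queries still depend on the size of the universe. To our knowledge, no published mechanism has a logarithmic dependence on the dimension for arbitrary queries.

Our privatizer combines several known ideas. It is an exponential mechanism [22] whose score is a tempered log-likelihood, as in private posterior sampling [6, 27], and whose prior favors short descriptions [2]. Its candidates are sequences of multiplicative updates [9, 14], each followed by an entropic projection [5, 18]. The fact that a failed test improves a model underlies boosting and regularity lemmas [25]. Our contribution is to combine these ideas so that neither privacy nor accuracy depends on the number of updates. Fitting a table to noisy measurements is standard [1]. The lower bound adapts packing arguments [13], and the hardness proof follows the approach of [8, 26].

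## 3 Privatizing Joint Distributions of Counts

### 3.1 Mathematical Formulation

Let $G$ be a connected graph on a countable set $V$, with all degrees at most $\Delta\ge1$. A table is an element of $V^N$. Two tables are neighbors if they differ in one row and the two values of that row are adjacent in $G$. Count tables correspond to the grid $V=\mathbb N^d$ with $\Delta=2d$.

**Definition 1** ([7]). A mechanism $\mathcal R$ is *$\epsilon$-differentially private* if $\mathbb P(\mathcal R(x)\in\Theta)\le e^\epsilon\,\mathbb P(\mathcal R(x')\in\Theta)$ for all neighbors $x,x'$ and all events $\Theta$.

We treat distributions on $V$ as row vectors and functions on $V$ as column vectors, and write $p(g)=\sum_vp(v)g(v)$. Throughout, $\beta=\ln(2\Delta)$.

### 3.2 Smooth Distributions as Building Blocks

Let $P$ be the transition matrix that moves to each adjacent vertex with probability $1/\Delta$ and otherwise stays in place. Define
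$$K=\sum_{t\ge0}2^{-(t+1)}P^t,\qquad\text{so that}\qquad K^{-1}=2I-P .$$
The matrix $K$ moves a row by at most one step on average, however many columns it has.

**Definition 2.** A distribution $p$ is *smooth* if $p=zK$ for some distribution $z$. Let $\mathcal S$ be the set of smooth distributions. The *loss* of $p\in\mathcal S$ on a table $x$ with distribution $\zeta$ is
$$L(x,p)=-\sum_v(\zeta K)(v)\ln p(v).$$

**Lemma 1.** *The set $\mathcal S$ is convex and closed in total variation. For every $p\in\mathcal S$, the loss $L(x,p)$ is finite and non-negative, and $|L(x,p)-L(x',p)|\le3\beta/N$ for neighbors $x,x'$.*

The loss itself may be enormous, since a distribution on an infinite set gives most rows very little mass. Only its sensitivity will matter.

The next lemma shows that any function that distinguishes $\zeta K$ from $p$ can be used to reduce the loss, without reading the data and without leaving $\mathcal S$.

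**Lemma 2.** *For every $p\in\mathcal S$ and bounded $g:V\to\mathbb R$ there is $U(p,g)\in\mathcal S$ such that, for every table $x$,*
$$L(x,U(p,g))\le L(x,p)-\big[(\zeta K)(g)-\ln p(e^g)\big].$$

### 3.3 The Distribution Privatizer

**Definition 3.** A *correction rule* $a$ assigns a bounded function $g_{a,p}:V\to\mathbb R$ to each $p\in\mathcal S$. A *word* is a finite sequence of rules.

**Algorithm 1: Distribution Privatizer**

*Input:* a table $x$, a parameter $m>0$, and countably many public rules with positive weights satisfying $\sum_aw(a)\le1$.

1. Fix a public vertex $v_0$ and let $p_\emptyset=\delta_{v_0}K$. For each word $\omega$ and rule $a$, let $p_{\omega a}=U(p_\omega,g_{a,p_\omega})$.
2. For $\omega=a_1\cdots a_t$, let $\pi(\omega)=\prod_{i=1}^t\big(w(a_i)/2\big)$.
3. Sample $\omega$ with probability proportional to $\pi(\omega)\,e^{-mL(x,p_\omega)}$.
4. Return $p=p_\omega$ and the target distribution $z=p(2I-P)$.

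Private multiplicative weights spends budget on each update, so it needs a bound on their number. That bound is where the size of the universe enters. Algorithm 1 scores only the last distribution in a word, so words may be arbitrarily long. It is accurate because every inaccurate candidate is outweighed by its own one-step corrections.

**Theorem 1.** *Algorithm 1 is $(6\beta m/N)$-differentially private. For every table $x$, its output satisfies*
$$\mathbb E\sum_aw(a)\exp\Big(m\big[(\zeta K)(g_{a,p})-\ln p(e^{g_{a,p}})\big]\Big)\le2. \tag{1}$$

Inequality (1) has the form of the Chernoff bound for $m$ independent draws from $p$. Choosing rules proportional to $K^{-1}f$ turns it into a guarantee for questions.

**Theorem 2.** *Let $(\mathcal F,w)$ be a weighted family of questions $f:V\to[0,1]$, and let $m=\epsilon N/(6\beta)$. There are rules for which Algorithm 1 is $\epsilon$-differentially private and, for every table,*
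$$\mathbb E\sum_{f\in\mathcal F}w(f)\exp\Big(\frac m9\big(z(f)-\zeta(f)\big)^2\Big)\le8 .$$

**Corollary 1.** *For any $k$ questions, there is an $\epsilon$-differentially private distribution $z$ with*
$$\mathbb E\max_f|z(f)-\zeta(f)|\le\sqrt{\frac{54\ln(2\Delta)\ln(8k)}{\epsilon N}} .$$

Per-attribute privacy on $\{0,1\}^d$ is the case $\Delta=d$. There, $O(\log(2d)\log(2k)/(\epsilon\alpha^2))$ records suffice to answer any $k$ statistical queries with maximum error $\alpha$. The mechanisms of [9, 28] have $d$ in place of $\log(2d)$.

## 4 Constructing the Table

We now return to $V=\mathbb N^d$.

### 4.1 Merging Counts With the Target Distribution

Let $\tilde x$ be $x$ plus independent integer noise in each cell, with mass proportional to $e^{-\epsilon_2|t|}$ at $t$. This noise has mean absolute value $1/\sinh\epsilon_2$. For a candidate table $y$, define
$$A(y)=\frac{\sinh\epsilon_2}{Nd}\,\|y-\tilde x\|_1 ,$$
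so that $\mathbb E A(x)=1$.

**Lemma 3.** *Let $B$ be a finite, non-negative function on tables that is determined by $(\tilde x,z)$, and suppose that $\mathbb E B(x)\le1$. Then $A+B$ has a minimizer $y\in(\mathbb N^d)^N$, and*
$$\mathbb E B(y)\le2,\qquad \frac{\mathbb E\|y-x\|_1}{Nd}\le\frac3{\sinh\epsilon_2}.$$

Taking $B$ to measure disagreement with $z$ gives our main result.

**Theorem 3.** *For all $N,d\ge1$, all $\epsilon_1,\epsilon_2>0$ and every weighted family $(\mathcal F,w)$, there is an $(\epsilon_1+\epsilon_2)$-differentially private mechanism that maps each $x\in(\mathbb N^d)^N$ to a table $y\in(\mathbb N^d)^N$ with the following properties.*

1. ***Accuracy of distribution.*** *The distribution of counts $\hat z$ of $y$ satisfies*
$$\mathbb E\sum_{f\in\mathcal F}w(f)\exp\Big(\frac{\epsilon_1N\,(\hat z(f)-\zeta(f))^2}{216\ln(4d)}\Big)\le12 .$$
*In particular, with probability at least $1-\gamma$, every $f\in\mathcal F$ has*
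$$|\hat z(f)-\zeta(f)|\le15\sqrt{\frac{\ln(4d)\,\ln\frac{12}{\gamma w(f)}}{\epsilon_1N}} .$$
2. ***Accuracy of counts.*** $\mathbb E\|y-x\|_1/(Nd)\le3/\sinh\epsilon_2$.

Because the bound holds for all questions at once, users may choose their questions after seeing the table. The proof is unchanged if the minimization is restricted to a public set of admissible tables that contains $x$. The output can therefore obey edit constraints, such as deaths not exceeding population.

### 4.2 Further Classes of Questions

Some statistics, such as rank correlations, compare several rows. More generally, a function $f:(\mathbb N^d)^s\to[0,1]$ may encode any test or estimate computed from $s$ sampled rows. Its expected value is $\zeta^{\otimes s}(f)$.

**Corollary 2.** *Fix $s\ge1$. Theorem 3 holds for weighted families of functions $f:(\mathbb N^d)^s\to[0,1]$, with $\hat z^{\otimes s}(f)-\zeta^{\otimes s}(f)$ as the error and $s\ln(4ds)$ in place of $\ln(4d)$.*

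Description length grows with the numbers that appear in a question. For geometric families, such as all boxes or all thresholds on a rate, this dependence can be removed.

**Theorem 4.** *Let $0<\epsilon\le1$, let $\mathcal F$ be a family of $\{0,1\}$-valued questions of VC dimension at most $D$, where $D\ge1$, and put $\alpha=\sqrt{D\ln(4d)/(\epsilon N)}$. There is an $\epsilon$-differentially private table with $\mathbb E\|y-x\|_1/(Nd)\le6/\epsilon$ and*
$$\mathbb E\sup_{f\in\mathcal F}|\hat z(f)-\zeta(f)|\le C\Big(\alpha+\alpha^2\ln\big(2d\ln(3N/\epsilon)\big)\Big)$$
*for every $x$, where $C$ is an absolute constant.*

## 5 Limits on Accuracy and Runtime

The first limit applies even to mechanisms that output only a list of answers.

**Theorem 5.** *Let $0<\epsilon\le1$, $\epsilon N\ge\ln(d+1)$ and $k\ge(24+8\epsilon N)^2$. There are $k$ questions on $\mathbb N^d$ for which every $\epsilon$-differentially private mechanism has, on some table, expected maximum error at least*
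$$c\,\min\Big\{1,\sqrt{\frac{\ln(d+1)\ln k}{\epsilon N}}\Big\},$$
*where $c>0$ is an absolute constant.*

Theorem 3 with $\epsilon_1=\epsilon_2=\epsilon/2$ matches this bound up to a constant factor. In this range, requiring the answers to come from an integer table with accurate counts does not change the optimal worst-case rate.

The second limit concerns mechanisms that are not told the questions.

**Theorem 6.** *Suppose that one-way functions exist, and fix $\epsilon>0$. Consider any polynomial-time $\epsilon$-differentially private mechanism that maps binary tables to tables of the same shape. For even $d\to\infty$ and $N=d^2$, there are a binary table and a question $f$, computed by a program of $O(d)$ bits, such that $\zeta(f)=1$ and $\mathbb E\hat z(f)=o(1)$.*

On the same tables and questions, Theorem 3 gives error $O(\sqrt{\log d/(\epsilon d)})$.

## 6 Discussion

A single private table can preserve both its counts and their joint distribution. No truncation is needed, and the number of categories required grows only logarithmically with the number of columns.

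These results describe what privacy permits, and they do not yet give a deployable method. The constants are not optimized, and count error is averaged over cells. For one column with a small bound $n$, the cyclic Laplace mechanism of [20] is faster and gives a more accurate target distribution.

Three questions remain open. First, for bounded counts and an explicit list of questions, can the rate of Corollary 1 be attained in time polynomial in $N$, $k$ and $n^d$? Theorem 6 does not exclude this. Second, what is the exact dependence on $\Delta$ under approximate differential privacy? Third, is the second-order term in Theorem 4 necessary?

## References

[1] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, K. Talwar. Privacy, accuracy, and consistency too. PODS 2007.

[2] A. Barron, T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.

[3] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM*, 2013.

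[4] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS 2013.

[5] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[6] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa, B. Rubinstein. Differential privacy for Bayesian inference through posterior sampling. *JMLR*, 2017.

[7] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[8] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[9] J. Fitzsimons. Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418, 2026.

[10] B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053, 2022.

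[11] A. Ghosh, T. Roughgarden, M. Sundararajan. Universally utility-maximizing privacy mechanisms. STOC 2009.

[12] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.

[13] M. Hardt. *A Study of Privacy and Fairness in Sensitive Data Analysis*. PhD thesis, Princeton, 2011.

[14] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.

[15] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[16] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

[17] X. He, A. Machanavajjhala, B. Ding. Blowfish privacy. SIGMOD 2014.

[18] M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[19] Q. Hillebrand, J. Imola, R. Pagh, S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.

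[20] N. Kohli, P. Laskowski. Preserving target distributions with differentially private count mechanisms. arXiv:2604.01468, 2026.

[21] P. Manurangsi. Tight bounds for differentially private anonymized histograms. SOSA 2022.

[22] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[23] A. Nikolov, J. Ullman. Open problem: optimal query release for pure differential privacy. DifferentialPrivacy.org, 2021.

[24] A. T. Suresh. Differentially private anonymized histograms. NeurIPS 2019.

[25] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.

[26] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC 2011.

[27] Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML 2015.

[28] Z. Zou. Pure differentially private query release via Laplace input smoothing. arXiv:2611.04721, 2026.

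# Appendix

## A Proofs from Section 3

**Proof of Lemma 1.** Telescoping gives $K(2I-P)=(2I-P)K=I$, both on summable row vectors and on bounded functions. For a distribution $p$, the entries of $2p-pP$ sum to 1. Hence $p$ is smooth if and only if $2p-pP\ge0$, and then $z=2p-pP$. These inequalities define a convex set that is closed in total variation.

Let $p\in\mathcal S$. The inequality at $v$ gives $2p(v)\ge p(u)/\Delta$ for each $u$ adjacent to $v$. Since $G$ is connected, $p$ is positive everywhere, and $\ln p$ changes by at most $\beta$ along each edge.

Put $c(u)=-\sum_vK(u,v)\ln p(v)\ge0$. The row $K(u,\cdot)$ is the law of a $P$-walk from $u$ whose number of steps has mean $\sum_tt\,2^{-(t+1)}=1$. Therefore $|c(u)+\ln p(u)|\le\beta$. It follows that $c$ is finite and changes by at most $3\beta$ along each edge. Finally, $L(x,p)=\frac1N\sum_ic(x_i)$. ∎

**Proof of Lemma 2.** We use the following result [5, Theorems 2.1 and 2.2]. Let $\mathcal E$ be a convex set of distributions that is closed in total variation, and suppose that $\mathrm{KL}(r\|q)<\infty$ for some $r\in\mathcal E$. Then some $q^*\in\mathcal E$ minimizes $\mathrm{KL}(\cdot\|q)$ over $\mathcal E$, and
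$$\mathrm{KL}(r\|q)\ge\mathrm{KL}(r\|q^*)+\mathrm{KL}(q^*\|q)\qquad\text{for all }r\in\mathcal E .$$

Take $\mathcal E=\mathcal S$ and $q(v)=p(v)e^{g(v)}/p(e^g)$. Since $g$ is bounded, $\mathrm{KL}(p\|q)<\infty$. Define $U(p,g)=q^*$.

The distribution $r=\zeta K$ belongs to $\mathcal S$, so $\mathrm{KL}(r\|q^*)\le\mathrm{KL}(r\|q)$. Its entropy is at most $L(x,p)$, which is finite. Adding this entropy to both sides gives
$$L(x,q^*)\le-r(\ln q)=L(x,p)-r(g)+\ln p(e^g).\qquad∎$$

**Proof of Theorem 1.** Write $W_x(\omega)=\pi(\omega)e^{-mL(x,p_\omega)}$ and $Z_x=\sum_\omega W_x(\omega)$.

*Step 1: The mechanism is well defined.* The words of length $t$ have total $\pi$-weight at most $2^{-t}$. The loss is finite and non-negative, so $0<Z_x\le2$.

*Step 2: Privacy.* Neither $\pi(\omega)$ nor $p_\omega$ depends on the data. By Lemma 1, passing to a neighbor changes each $W_x(\omega)$, and hence also $Z_x$, by a factor of at most $e^{3\beta m/N}$. The probability $W_x(\omega)/Z_x$ therefore changes by a factor of at most $e^{6\beta m/N}$.

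*Step 3: Accuracy.* By Lemma 2, for each word $\omega$ and rule $a$,
$$W_x(\omega a)\ge W_x(\omega)\,\frac{w(a)}2\exp\Big(m\big[(\zeta K)(g_{a,p_\omega})-\ln p_\omega(e^{g_{a,p_\omega}})\big]\Big).$$
Distinct pairs $(\omega,a)$ give distinct words $\omega a$, so the left sides sum to at most $Z_x$. Summing over all pairs and dividing by $Z_x/2$ gives (1). ∎

**Proof of Theorem 2.** Privacy follows from Theorem 1. For $f\in\mathcal F$, let $h=2f-Pf$, which takes values in $[-1,2]$. Since $Kh=f$, we have $(\zeta K)(h)=\zeta(f)$ and $p(h)=z(f)$. Hoeffding's lemma gives
$$\ln p(e^{\lambda h})\le\lambda z(f)+9\lambda^2/8\qquad\text{for all }\lambda\in\mathbb R .$$

For each $f$ and each $j\in\mathbb Z$, introduce the rule $g=\frac{2j}{3\sqrt m}h$ with weight $w(f)e^{-j^2/2}/3$. These weights sum to at most 1, because $\sum_je^{-j^2/2}<3$.

Put $t_f=\sqrt m\,(\zeta(f)-z(f))/3$. The exponent in (1) for the rule $(f,j)$ is at least $2jt_f-j^2/2$. The rules belonging to $f$ thus contribute at least
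$$\frac{w(f)}3\sum_je^{2jt_f-j^2}=\frac{w(f)}3\,e^{t_f^2}\sum_je^{-(j-t_f)^2}\ge\frac{w(f)}4\,e^{t_f^2}.$$
The last step keeps only the integer nearest to $t_f$ and uses $e^{-1/4}>3/4$. By (1), $\mathbb E\sum_fw(f)e^{t_f^2}\le8$. ∎

**Proof of Corollary 1.** Take $w(f)=1/k$, and let $X$ be the maximum error. Theorem 2 gives $\mathbb Ee^{mX^2/9}\le8k$. By Jensen's inequality, $(\mathbb EX)^2\le9\ln(8k)/m$. ∎

## B Proofs from Section 4

**Proof of Lemma 3.** Only finitely many tables have $A$ below any given value, and $B\ge0$, so a minimizer exists. We break ties by a fixed order, so that $y$ is a function of $(\tilde x,z)$.

The true table is a candidate, so $\mathbb E[A(y)+B(y)]\le\mathbb E[A(x)+B(x)]\le2$. Hence both $\mathbb EA(y)$ and $\mathbb EB(y)$ are at most 2. The count bound follows from $\|y-x\|_1\le\|y-\tilde x\|_1+\|\tilde x-x\|_1$. ∎

**Proof of Theorem 3.** Scaling the weights up only strengthens the claim, so assume that $\sum_fw(f)=1$. Obtain $z$ from Theorem 2 with $m=\epsilon_1N/(6\ln(4d))$. For a table $y'$ with distribution $\zeta'$, define
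$$\Phi(y')=\sum_fw(f)\exp\Big(\frac m9\big(\zeta'(f)-z(f)\big)^2\Big)\in[1,e^{m/9}],$$
and let $B=(\Phi-1)/7$. Theorem 2 gives $\mathbb EB(x)\le1$.

Let $y$ be the table from Lemma 3. It is $(\epsilon_1+\epsilon_2)$-differentially private by composition and post-processing. It satisfies the count bound, and $\mathbb E\Phi(y)\le15$.

Since $(a+b)^2\le2a^2+2b^2$ and the exponential is convex,
$$\sum_fw(f)\exp\Big(\frac m{36}\big(\hat z(f)-\zeta(f)\big)^2\Big)\le\frac{\Phi(y)+\Phi(x)}2 .$$
The right side has expectation at most $(15+8)/2<12$. The high-probability bound follows from Markov's inequality and $\sqrt{216}<15$. ∎

**Proof of Corollary 2.** Form the table on $\mathbb N^{ds}$ whose $N^s$ rows are the ordered $s$-tuples of rows of $x$. Its distribution is $\zeta^{\otimes s}$. Passing to a neighbor of $x$ moves this table by $sN^{s-1}$ in $\ell_1$ distance.

Apply Theorem 2 to it with budget $\epsilon_1/(sN^{s-1})$. By group privacy, the result is $\epsilon_1$-differentially private in $x$, and $m=\epsilon_1N/(6s\ln(4ds))$. Now repeat the proof of Theorem 3 with $(\zeta')^{\otimes s}$ in the definition of $\Phi$. ∎

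**Proof of Theorem 4.** Take $\epsilon_1=\epsilon_2=\epsilon/2$, $m=\epsilon N/(12\ln(4d))$ and $\tau=\sqrt{D/m}=\sqrt{12}\,\alpha$. If $\tau>1$, Lemma 3 with $B=0$ suffices, so assume that $\tau\le1$. Write $\mathrm{err}(\phi)=|\zeta(\phi)-z(\phi)|$. All implied constants are absolute.

*Step 1: Locate most rows.* Release $\tilde x$ first. Let $S$ consist of $0$ and the points of $\mathbb N^d$ within $\ell_1$ distance $r=\lceil2Nd/\epsilon\rceil$ of some row of $\tilde x$. Then $|S|\le1+N(2r+1)^d$. Markov's inequality gives $\mathbb E\zeta(S^c)\le1/N\le\tau$. The rules below depend on $S$, which adaptive composition permits. In Steps 2 to 4 we condition on $\tilde x$.

*Step 2: Build nets.* Let $\delta_j=2^{-2^j}$ and $\sigma_j=\sqrt{\delta_j}$, so that $\sigma_j=\delta_{j-1}$ for $j\ge1$. Let $J\ge1$ be least with $\sigma_J\le\min\{\tau,1/|S|\}$. For $p\in\mathcal S$, put $\bar p=(2p+pP)/3$, and note that $z\le3\bar p$.

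Haussler's theorem [16] states that, for any distribution $\mu$ and any $\delta\in(0,1]$, the family $\mathcal F$ contains a $\delta$-net in $L_1(\mu)$ of size at most $e(D+1)(2e/\delta)^D$. For $0\le j\le J$, choose such a $\delta_j$-net for $\bar p$, and let $f_j$ be a nearest net element to $f$. Define
$$H_0=\{f_0:f\in\mathcal F\},\qquad H_j=\{f_j-f_{j-1}:f\in\mathcal F\}\quad(1\le j\le J).$$

Add $\mathbf 1_{S^c}$ to $H_0$. Add $\mathbf 1_R$ to $H_J$, where $R=\{u\in S:\bar p(u)\le\delta_J\}$, so that $\bar p(R)\le|S|\delta_J\le\sigma_J$.

Every $\phi\in H_j$ now satisfies $|\phi|\le1$ and $\bar p(|\phi|)\le2\sigma_j$. Allowing repetitions, list $H_j$ with exactly $M_j=e^{O(D2^j)}$ members, where $M_j$ does not depend on $p$.

*Step 3: Choose the rules.* Let $\lambda_j=\frac13\ln(1+\tau\sigma_j^{-1/2})$. For each level $j$, each position in its list and each sign, introduce the rule $g=\pm\lambda_j(2\phi-P\phi)$, where $\phi$ is the function in that position. Give it weight $2^{-j-2}/M_j$. These weights sum to at most 1.

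We have $|g|\le3\lambda_j$ and $p(|g|)\le3\lambda_j\bar p(|\phi|)\le6\lambda_j\sigma_j$. The inequality $e^t-1-t\le|t|(e^{|t|}-1)$ then gives
$$\ln p(e^g)\le p(g)+6\lambda_j\tau\sigma_j^{1/2}.$$
Also, $(\zeta K)(g)-p(g)=\pm\lambda_j(\zeta(\phi)-z(\phi))$. Put $X_j=\max_{\phi\in H_j}\mathrm{err}(\phi)$. By (1) and Jensen's inequality,
$$\mathbb EX_j\le\frac{\ln(2^{j+3}M_j)}{m\lambda_j}+6\tau\sigma_j^{1/2}=O\Big(\frac{\tau^22^j}{\lambda_j}\Big)+6\tau\sigma_j^{1/2}.$$

There are two cases for the first term.

- If $\tau\sigma_j^{-1/4}\ge1$, then $3\lambda_j\ge\ln\sigma_j^{-1/4}=2^{j-3}\ln2$, and the term is $O(\tau^2)$.
- Otherwise, $3\lambda_j\ge\ln(1+\tau\sigma_j^{-1/4})\ge\tau\sigma_j^{-1/4}/2$, and the term is $O(\tau2^j\sigma_j^{1/4})$.

Since $\sum_j2^j\sigma_j^{1/4}$ converges, $\sum_j\mathbb EX_j=O(\tau+J\tau^2)$.

*Step 4: Bound the remainder.* The functions $f$ and $f_J$ differ only at points of $\bar p$-mass at most $\delta_J$, and these lie in $R\cup S^c$. Hence
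$$\mathrm{err}(f-f_J)\le(\zeta+z)(R)+(\zeta+z)(S^c)\le X_J+2z(R)+X_0+2\zeta(S^c).$$
We have $z(R)\le3\tau$ and $\mathrm{err}(f_J)\le\sum_jX_j$. It follows that
$$\sup_f\mathrm{err}(f)\le2\sum_jX_j+6\tau+2\zeta(S^c).$$

*Step 5: Merge.* The choice of $J$ and the bound on $|S|$ give
$$J=O\big(\ln(2d\ln(3N/\epsilon))+\ln\ln(4/\tau)\big).$$
Moreover, $\tau^2\ln\ln(4/\tau)=O(\tau)$. Averaging over $\tilde x$, we obtain $\mathbb E\sup_f\mathrm{err}(f)\le\eta$, where $\eta$ is a public number of the order claimed in the theorem.

Apply Lemma 3 with $B(y')=\sup_f|\zeta'(f)-z(f)|/\eta$. The resulting table has expected distribution error at most $3\eta$, and count error at most $3/\sinh(\epsilon/2)\le6/\epsilon$. ∎

## C Proofs from Section 5

**Proof of Theorem 5.**

*Step 1: Define the tables.* Let $b=\max\{1,\lfloor\ln(d+1)/(2\epsilon)\rfloor\}$ and $M=\lfloor N/b\rfloor\ge1$. Then
$$M\ln(d+1)\le4\epsilon N,\qquad \frac bN\ge\frac1{2M},\qquad e^{2\epsilon b}\le\max\{e^2,d+1\}.$$
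Let $e_1,\dots,e_d$ be the unit vectors and put $e_0=0$. The vectors $u_{i,a}=2ie_1+e_a$, for $1\le i\le M$ and $0\le a\le d$, are distinct and non-zero. For $s\in\{0,\dots,d\}^M$, let $x^s$ have its $i$-th group of $b$ rows equal to $u_{i,s_i}$, and any remaining rows equal to $0$.

*Step 2: No private mechanism recovers $s$.* Draw $s$ uniformly, and let $\hat s$ be any estimate computed from the output. Changing $s_i$ moves the table by at most $2b$. Given the output and the other coordinates of $s$, any two values of $s_i$ therefore have posterior ratio at most $e^{2\epsilon b}$. Hence
$$\mathbb P(\hat s_i\ne s_i)\ge\frac d{d+e^{2\epsilon b}}>\frac19 .$$
So $\hat s$ and $s$ differ in at least $M/20$ coordinates with probability at least $\frac19-\frac1{20}>\frac1{20}$.

*Step 3: Random questions separate the tables.* Let $f$ assign independent fair bits to the vectors $u_{i,a}$, and $0$ elsewhere. Suppose that $s$ and $s'$ differ in $h\ge M/20$ coordinates. Their answers differ by $b/N$ times a sum of $h$ independent terms, each the difference of two fair bits.

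A sum $Y$ of $r$ such terms is symmetric, with $\mathbb EY^2=r/2$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\sqrt r/2)\ge1/24$.

Let $t=\min\{h,\lfloor\ln k/(2\ln24)\rfloor\}$. Then $t\ge1$ and $t\ge\min\{M,\ln k\}/20$. Split the $h$ terms into $t$ blocks, each of size at least $h/(2t)$. With probability at least $24^{-t}\ge k^{-1/2}$, every block meets the bound above, and the total is at least $\sqrt{ht/8}$. The two answers then differ by at least $2\eta$, where
$$\eta=\frac1{230}\min\big\{1,\sqrt{\ln k/M}\big\}.$$

Draw $k$ questions independently. They all fail to separate a given pair with probability at most $e^{-\sqrt k}$. There are at most $(d+1)^{2M}\le e^{8\epsilon N}<e^{\sqrt k}$ pairs, so some choice of questions separates every such pair. Fix that choice.

*Step 4: Conclude.* Let $\hat s$ index the table whose answers are closest to the output in maximum norm. If the mechanism's error is below $\eta$, then $\hat s$ and $s$ differ in fewer than $M/20$ coordinates. By Step 2, the expected error is at least $\eta/20$ for some $s$. Finally, $1/M\ge\ln(d+1)/(4\epsilon N)$. ∎

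**Proof of Theorem 6.** Write $d=2\lambda$. If one-way functions exist, then so does a pseudorandom function family [12, 15]. This is a polynomial-time computable family $F_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$, with keys $\kappa\in\{0,1\}^\lambda$, such that no polynomial-time oracle algorithm distinguishes $F_\kappa$ for random $\kappa$ from a uniformly random function with non-negligible advantage.

Given a function $F$, form the table with rows $(r_i,F(r_i))$, where the $r_i$ are independent and uniform. Let $f_F$ be the indicator of the set $\{(r,F(r)):r\in\{0,1\}^\lambda\}$. Then $\zeta(f_F)=1$.

First let $F$ be uniformly random. The table is then within total variation distance $N^22^{-\lambda}$ of a uniform binary table. For a uniform table, group privacy bounds the posterior probability of any value $u$ of a row, given the output and the other rows, by
$$\Big(\sum_{v\in\{0,1\}^d}e^{-\epsilon\|u-v\|_1}\Big)^{-1}=(1+e^{-\epsilon})^{-d}.$$
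A random output row therefore equals some input row with probability at most $N(1+e^{-\epsilon})^{-d}+N^22^{-\lambda}$. Any other output row satisfies $f_F$ with probability at most $2^{-\lambda}$, because it must guess a fresh value of $F$. Thus $\mathbb E\hat z(f_F)=o(1)$.

Building the table, running the mechanism and testing a random output row together form a polynomial-time oracle algorithm. Hence $\mathbb E\hat z(f_{F_\kappa})=o(1)$ for a random key as well. Some fixed $\kappa$ and $r_1,\dots,r_N$ achieve this bound, and a program for $f_{F_\kappa}$ needs only $O(d)$ bits. ∎
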